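# Preference Guarantees without Preference Gaps: Exact Rationality and Envy-Freeness at the Optimal Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

When each group receives its own classifier, no group should prefer a pooled model (*rationality*) or the model of another group (*envy-freeness*). Ustun, Liu and Parkes (2019) guarantee these properties for the true risk when every group has a large empirical preference gap. We remove the gap assumption. Our procedure returns classifiers that are exactly rational and exactly envy-free with probability $1-\delta$, for every distribution and every sample size. It returns the usual decoupled classifiers whenever the earlier theorem applies, and it lowers that theorem's leading constant from $64$ to the optimal $1/2$. It resolves near ties by adding calibrated prediction noise.

Consider $k\ge3$ groups, a class of VC dimension $d$, and $\delta\le\min\{1/10,1/k\}$. If each group's best classifier has error at most $(1-\gamma)/2$, then exact guarantees with small excess risk $\alpha$ take
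$$\Theta\left(\frac{d}{\alpha^2}+\frac{k^2\ln(1/\delta)}{\gamma^2\alpha^2}\right)$$
examples per group. The lower bound holds for every learning procedure. Both randomized prediction and a positive $\gamma$ are necessary.

## 1. Introduction

A model that asks people for their age or ethnicity should give them a reason to answer truthfully. Ustun et al. (2019) express this through two requirements: a group should gain no accuracy by withholding its membership, and none by misreporting it. They train one empirical risk minimizer per group over a finite class $\mathcal H$. Their Theorem 2 certifies both requirements, with confidence $1-\delta$, if each of the $k$ groups satisfies
$$\hat\epsilon_z>0\qquad\text{and}\qquad n_z\ge\frac{64\ln|\mathcal H|+4\ln(2k^2/\delta)}{\hat\epsilon_z^2}.\tag{1}$$
Here $n_z$ is the sample size of group $z$, and $\hat\epsilon_z$ is the margin in training error by which it prefers its own classifier to every alternative.

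No sample size chosen in advance ensures (1), because a group may be almost indifferent between two classifiers. In Figure 1, group $B$ must learn the sign of $w$ to choose between the classifiers of $A$ and $C$. This is impossible when $|w|\ll n_B^{-1/2}$.

| Group | $\mathbb P(y=+1\mid x_1)$ | $\mathbb P(y=+1\mid x_2)$ | Error of $h_+=(+,+)$ | Error of $h_-=(+,-)$ |
|---|---|---|---|---|
| $A$ | $1$ | $1$ | $0$ | $1/2$ |
| $B$ | $1$ | $1/2+w$ | $1/4-w/2$ | $1/4+w/2$ |
| $C$ | $1$ | $0$ | $1/2$ | $0$ |

*Figure 1. Three groups on two equally likely feature values. Suppose the pooled classifier is $h_+$. Assign $h_+$ to $A$ and $B$. Assign $h_-$ to $C$, but replace its prediction by a fair coin with probability $p$. If $p\ge4|w|$, the assignment is rational and envy-free for either sign of $w$. Group $C$ pays $p/2$ in error.*

The figure also shows a remedy. Prediction noise acts as a price, and a small price can settle a preference that the data cannot. We develop this idea and determine its cost. Our contributions are as follows.

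- We give a procedure whose output is exactly rational and envy-free with probability $1-\delta$, with no condition on gaps or sample sizes. Its guarantee contains Theorem 2 of Ustun et al., with the optimal coefficient of $\ln|\mathcal H|$.
- We bound its loss of accuracy independently of the gaps. A matching lower bound holds for arbitrary group sizes when $\delta\le\min\{1/10,1/k\}$.
- We determine the sample complexity when violations of size $\eta$ are tolerated, up to a factor $\ln k$. For small $\eta$ it grows at most like $1/\eta$, whereas uniform convergence gives $1/\eta^2$.

**Related Work.** Preference-based fairness was introduced by Zafar et al. (2017), and decoupling was studied by Dwork et al. (2018). The closest successor to (1) that we know is Proposition 4 of Suriyakumar et al. (2023). It covers VC classes, and it also needs a positive empirical gap and a sample size proportional to the gap's inverse square. Balcan et al. (2019) and Hossain et al. (2020) prove generalization bounds for approximate envy-freeness of individuals and of groups. Monteiro Paes et al. (2022) and Cornelis et al. (2025) prove limits on testing whether a given personalized model benefits every group. Our lower bounds apply to a learner that may choose the model.

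We borrow several ideas. Hardt et al. (2016) use randomized post-processing for fairness, and Woodworth et al. (2017) post-process on held-out data to avoid dependence on the class. Using degraded service as a payment is known as money burning (Hartline & Roughgarden, 2008). In online fair division with estimated values, Procaccia et al. (2024) secure envy-freeness by giving each pair of agents either slack or identical allocations. Keeping thresholds away from uncertain estimates is familiar from replicable learning (Impagliazzo et al., 2022). We also use the convexity of a menu's utility function (Rochet, 1987), and strongly convex prices as in strongly truthful mechanisms (Fiat et al., 2013).

## 2. Problem Statement

Let $Z=\{1,\dots,k\}$ with $k\ge2$. Group $z$ has a distribution on $\mathcal X\times\{\pm1\}$, from which we draw $n_z\ge1$ training examples and $m_z\ge0$ hold-out examples. The sizes are fixed and all examples are independent. The setting of (1) is $m_z=0$.

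A *randomized classifier* is a function $f:\mathcal X\to[-1,1]$ that predicts $+1$ with probability $(1+f(x))/2$. Its *edge* and *risk* on group $z$ are
$$A_z(f)=\mathbb E_z[yf(x)],\qquad R_z(f)=\frac{1-A_z(f)}2.$$
For $\lambda\in[0,1]$, the classifier $\lambda f$ follows $f$ with probability $\lambda$ and otherwise tosses a fair coin. Its edge is $\lambda A_z(f)$. We write $\hat A_z$ and $\hat R_z$ for the training averages.

Let $\mathcal H$ be a class of deterministic classifiers, with best edge $A_z^*$ and best risk $R_z^*$ on group $z$. The *decoupled classifier* $\hat h_z$ minimizes $\hat R_z$ over $\mathcal H$. The *pooled classifier* $\hat h_0$ minimizes $\sum_zn_z\hat R_z$. We assume the usual measurability, that minima over $\mathcal H$ are attained, and that tie-breaking uses only the data being fitted. The *empirical gap* is
$$\hat\epsilon_z=\min_{j\in\{0,\dots,k\}\setminus\{z\}}\hat R_z(\hat h_j)-\hat R_z(\hat h_z).$$

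**Preferences and Accuracy.** An assignment $(f_z)_{z\in Z}$ is

- *rational* if $R_z(f_z)\le R_z(\hat h_0)$ for all $z$;
- *envy-free* if $R_z(f_z)\le R_z(f_{z'})$ for all $z,z'$;
- *$\alpha$-accurate* if $R_z(f_z)\le R_z^*+\alpha$ for all $z$.

It is *$\eta$-rational* or *$\eta$-envy-free* if the corresponding inequalities hold up to an additive $\eta$. Giving every group $\hat h_0$ is rational and envy-free. The difficulty is to be accurate as well.

**Confidence Radii.** Fix $\delta\in(0,1)$ and put $L=\ln(5k^2/\delta)$. Choose $\rho_z>0$ such that
$$\mathbb P\Big(\sup_{h\in\mathcal H}|\hat A_z(h)-A_z(h)|>\rho_z\Big)\le2e^{-L}.\tag{2}$$
For finite $\mathcal H$ we take $\rho_z=\sqrt{2(\ln|\mathcal H|+L)/n_z}$, by Hoeffding's inequality. For VC dimension $d$, the standard uniform convergence theorem gives (2) with $\rho_z=C\sqrt{(d+L)/n_z}$ for a universal constant $C$ (Talagrand, 1994).

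Set
$$\tau_z=\min\{\rho_z,\sqrt{2L/m_z}\},$$
with $\tau_z=\rho_z$ if $m_z=0$. For $j=0,\dots,k$, let $a_{zj}$ be the empirical edge of $\hat h_j$ on group $z$. It is computed on the training data if $\tau_z=\rho_z$, and on the hold-out data otherwise.

## 3. Preference Guarantees

Our main result concerns Algorithm 1 in Section 4. The proof is in Appendix A.

**Theorem 1.** *For all distributions and sample sizes, the output $(f_z)$ of Algorithm 1 has the following properties with probability at least $1-\delta$.*

*(a) It is rational and envy-free.*

*(b) It equals $(\hat h_z)$ if*
$$\hat\epsilon_z\ge\frac{\rho_z}2+\sqrt{\frac{L}{2n_z}}\qquad\text{for all }z.\tag{3}$$

*(c) Suppose that $A_z^*\ge\gamma_z\ge6\rho_z$ for all $z$, and that $\Gamma:=\sum_z\tau_z/\gamma_z\le1/40$. Then, for all $z$,*
$$R_z(f_z)\le R_z(\hat h_z)+8\Gamma\le R_z^*+\rho_z+8\Gamma.$$

We note three consequences.

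- For finite classes, (3) says that $\hat\epsilon_z>0$ and
$$n_z\hat\epsilon_z^2\ge\tfrac12\big(\sqrt{\ln|\mathcal H|+L}+\sqrt L\big)^2.$$
The right side is at most $\ln|\mathcal H|+2L$, and $2L\le4\ln(2k^2/\delta)$. Thus (1) implies (3), and parts (a) and (b) imply the theorem of Ustun et al.
- Part (c) needs only that each group has a classifier that beats a coin toss. This holds in Figure 1, where every $A_z^*\ge1/2$. The algorithm does not need to know the $\gamma_z$.
- No hold-out data are required. When they are available, the cost $\Gamma\le\sum_z\gamma_z^{-1}\sqrt{2L/m_z}$ is independent of $\mathcal H$.

The coefficient $1/2$ of $\ln|\mathcal H|$ cannot be lowered.

**Proposition 2.** *For every $c<1/2$ and $C>0$, there are a finite class, two groups and sample sizes for which the following has probability at least $0.9$. Both groups satisfy $\hat\epsilon_z>0$ and $n_z\hat\epsilon_z^2\ge c\ln|\mathcal H|+C$, yet $(\hat h_z)$ is not rational.*

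The cost $\Gamma$ is a sum over groups, and it grows as edges shrink. Envy-freeness alone forces both features.

**Theorem 3.** *Let $k\ge3$, $\delta\le1/10$ and $\gamma_z\in(0,1/4]$, and let $\mathcal H$ shatter two points. Consider any procedure that sees $N_z\ge1$ examples from group $z$. Suppose that whenever $A_z^*\ge\gamma_z$ for all $z$, its output is envy-free and $\alpha$-accurate with probability at least $1-\delta$. Then*
$$\alpha\ge\min\left\{\frac18,\ \frac{\ln(1/\delta)}{768\sqrt L}\sum_z\frac1{\gamma_z\sqrt{N_z}}\right\}.$$
*If the procedure outputs only deterministic classifiers, then $\alpha\ge1/2$, whatever the sample sizes.*

When $\delta\le1/k$ we have $L=\Theta(\ln(1/\delta))$. If also $m_z\ge n_z$, the term $8\Gamma$ in Theorem 1(c) is therefore optimal up to a constant, for every profile of group sizes and edge bounds covered by the two theorems.

We now state the sample complexity. Let $N^*(\eta)$ be the least even $N$ for which some procedure, given $N$ examples per group, has the following guarantee. Whenever all $A_z^*\ge\gamma$, its output is $\alpha$-accurate, $\eta$-rational and $\eta$-envy-free with probability at least $1-\delta$. The baseline $\hat h_0$ is trained on the first half of each group's examples. The procedure may use all the examples in any way.

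**Theorem 4.** *Let $\mathcal H$ have VC dimension $d\ge2$. Let $k\ge3$, $\delta\le\min\{1/10,1/k\}$, $\gamma\le1/4$ and $0<\alpha\le\min\{\gamma,1/32\}$. Then*
$$N^*(0)=\Theta\left(\frac d{\alpha^2}+\frac{k^2\ln(1/\delta)}{\gamma^2\alpha^2}\right).$$
*For $0<\eta\le\gamma\alpha$,*
$$\frac d{\alpha^2}+\min\left\{\frac{k^2}{\gamma^2\alpha^2},\frac1{\gamma\alpha\eta}\right\}\ln\frac1\delta\ \lesssim\ N^*(\eta)\ \lesssim\ \frac d{\alpha^2}+\min\left\{\frac{k^2}{\gamma^2\alpha^2},\frac{\ln k}{\gamma\alpha\eta}\right\}\ln\frac1\delta.$$
*All implied constants are universal.*

In particular, when $d\ge k^2\ln(1/\delta)/\gamma^2$, exact preference guarantees need only a constant factor more data than accuracy alone.

## 4. Pricing Decoupled Classifiers

Both routines below build a common menu that contains $\hat h_0$ unchanged, and give each group the item with the largest estimated edge. They need no training beyond $\hat h_0,\dots,\hat h_k$.

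### 4.1. Routine for Exact Guarantees

The first routine adds classifiers to the menu one at a time. It damps each one until no group that might choose it is nearly tied between it and that group's best earlier item.

**Algorithm 1 (Priced Decoupling).**

1. If (3) holds, return $f_z=\hat h_z$ for all $z$.
2. Put $g_z=\max_ja_{zj}$. If some $g_z\le0$, or if $\pi:=8\sum_z\tau_z/g_z$ exceeds $2/5$, return $f_z=\hat h_0$ for all $z$.
3. Call $j$ *relevant* to $z$ if $a_{zj}\ge g_z/2$. Set $\lambda_0=1$. For $j=1,\dots,k$, let $\lambda_j$ be the largest $\lambda\in[1-\pi,1]$ such that
$$\Big|\lambda a_{zj}-\max_{i<j}\lambda_ia_{zi}\Big|\ge2\tau_z\quad\text{for every }z\text{ to which }j\text{ is relevant}.\tag{4}$$
4. Return $f_z=\lambda_{j(z)}\hat h_{j(z)}$, where $j(z)$ maximizes $\lambda_ja_{zj}$.

Lemma 6 shows that each $\lambda_j$ exists. It can be found by sorting at most $k$ intervals, so steps 2–4 take $O(k^2\log k)$ arithmetic operations.

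### 4.2. Routine for Many Groups

When $k$ is large, separating every near tie is expensive. The second routine uses a continuous menu, on which a small estimation error causes only a second-order violation.

Let $q$ range over probability vectors on $\{0,\dots,k\}$, and let $e_j$ be the point mass at $j$. With $r=1+1/\ln(k+1)$, define
$$c(q)=\frac\alpha4\|q-e_0\|_r^2,\qquad F_q=e^{-c(q)}\sum_jq_j\hat h_j.$$
Group $z$ receives $F_q$ for a $q$ that maximizes $e^{-c(q)}\sum_jq_ja_{zj}$. This routine is analyzed in Appendix C.

## 5. Discussion

Exact preference guarantees do not require groups to have pronounced preferences. They do require deliberate randomization, and in the worst case one poorly measured group raises the error of others. Theorem 3 shows that no procedure avoids either cost. Where randomized predictions are unacceptable, one must make further assumptions or tolerate small violations.

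Some gaps remain. Our bounds differ by powers of $\ln k$ when $\delta$ is constant, and by up to one factor $\ln k$ when $\eta>0$. The optimal rate also uses data held out from the pooled baseline. If the baseline is trained on all the data, Theorem 1 still gives exact guarantees and $\alpha$-accuracy from $O(k^2(d+L)/(\gamma\alpha)^2)$ examples per group. We do not know the optimal rate in that case.

## References

Balcan, M.-F., Dick, T., Noothigattu, R., and Procaccia, A. D. Envy-free classification. *NeurIPS*, 2019.

Ball, K., Carlen, E. A., and Lieb, E. H. Sharp uniform convexity and smoothness inequalities for trace norms. *Inventiones Mathematicae*, 115, 1994.

Cornelis, L., et al. When machine learning gets personal: Evaluating prediction and explanation. arXiv:2502.02786, 2025.

Dwork, C., Immorlica, N., Kalai, A. T., and Leiserson, M. Decoupled classifiers for group-fair and efficient machine learning. *Conference on Fairness, Accountability and Transparency*, 2018.

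Fiat, A., Karlin, A., Koutsoupias, E., and Vidali, A. Approaching utopia: Strong truthfulness and externality-resistant mechanisms. *ITCS*, 2013.

Hardt, M., Price, E., and Srebro, N. Equality of opportunity in supervised learning. *NeurIPS*, 2016.

Hartline, J. D. and Roughgarden, T. Optimal mechanism design and money burning. *STOC*, 2008.

Hossain, S., Mladenovic, A., and Shah, N. Designing fairly fair classifiers via economic fairness notions. *WWW*, 2020.

Impagliazzo, R., Lei, R., Pitassi, T., and Sorrell, J. Reproducibility in learning. *STOC*, 2022.

Monteiro Paes, L., Long, C., Ustun, B., and Calmon, F. On the epistemic limits of personalized prediction. *NeurIPS*, 2022.

Procaccia, A. D., Schiffer, B., and Zhang, S. Honor among bandits: No-regret learning for online fair division. *NeurIPS*, 2024.

Rochet, J.-C. A necessary and sufficient condition for rationalizability in a quasi-linear context. *Journal of Mathematical Economics*, 16, 1987.

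Suriyakumar, V. M., Ghassemi, M., and Ustun, B. When personalization harms performance: Reconsidering the use of group attributes in prediction. *ICML*, 2023. arXiv:2206.02058.

Talagrand, M. Sharper bounds for Gaussian and empirical processes. *Annals of Probability*, 22, 1994.

Ustun, B., Liu, Y., and Parkes, D. C. Fairness without harm: Decoupled classifiers with preference guarantees. *ICML*, 2019.

Woodworth, B., Gunasekar, S., Ohannessian, M. I., and Srebro, N. Learning non-discriminatory predictors. *COLT*, 2017.

Zafar, M. B., Valera, I., Gomez Rodriguez, M., Gummadi, K., and Weller, A. From parity to preference-based notions of fairness in classification. *NeurIPS*, 2017.

## A. Proof of Theorem 1

We first collect the estimates that we need. The third holds for $\hat h_0$ with no complexity term, although $\hat h_0$ was fitted on the same data.

**Lemma 5 (Estimates).** *With probability at least $1-\delta$, the following hold for all $z$:*

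1. *$|\hat A_z(h)-A_z(h)|\le\rho_z$ for all $h\in\mathcal H$;*
2. *$|a_{zj}-A_z(\hat h_j)|\le\tau_z$ for all $j\in\{0,\dots,k\}$;*
3. *$R_z(\hat h_j)\ge\hat R_z(\hat h_j)-\sqrt{L/(2n_z)}$ for all $j\in\{0,\dots,k\}\setminus\{z\}$.*

*On this event,*
$$A_z(\hat h_z)\ge A_z^*-2\rho_z\qquad\text{and}\qquad a_{zz}\ge A_z^*-3\rho_z.\tag{5}$$

*Proof.* By (2), item 1 fails with probability at most $2ke^{-L}$. It implies item 2 for the groups that use training estimates. The hold-out data are independent of all the $\hat h_j$. So Hoeffding's inequality gives item 2 for the other groups, except with probability $2k(k+1)e^{-L}$.

For item 3, condition on the training data outside group $z$. If $j\notin\{0,z\}$, then $\hat h_j$ is fixed and the inequality fails with probability at most $e^{-L}$.

For $j=0$, the classifier $\hat h_0$ minimizes $\hat R_z+\psi$, where $\psi=\sum_{z'\ne z}(n_{z'}/n_z)\hat R_{z'}$ is fixed. Let $h^\circ$ minimize $R_z+\psi$. Then
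$$\hat R_z(\hat h_0)-R_z(\hat h_0)=(\hat R_z+\psi)(\hat h_0)-(R_z+\psi)(\hat h_0)\le\hat R_z(h^\circ)-R_z(h^\circ).$$
Since $h^\circ$ is fixed, the failure probability is again at most $e^{-L}$.

The total failure probability is at most $(3k^2+4k)e^{-L}\le\delta$. Finally, (5) follows from items 1 and 2, because $\hat h_z$ maximizes $\hat A_z$ and $\tau_z\le\rho_z$. ∎

**Lemma 6 (Separation).** *Suppose that Algorithm 1 reaches step 3. Then every $\lambda_j$ exists, and the scores $s_{zj}=\lambda_ja_{zj}$ satisfy*
$$s_{z,j(z)}\ge s_{zj}+2\tau_z\qquad\text{for all }z\text{ and all }j\ne j(z).$$

*Proof.* If $j$ is relevant to $z$, the values of $\lambda$ that violate (4) for $z$ form an open interval of length $4\tau_z/a_{zj}\le8\tau_z/g_z$. Finitely many open intervals of total length at most $\pi$ cannot cover a closed interval of length $\pi$. The feasible set is thus nonempty and compact, so $\lambda_j$ exists.

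Fix $z$ and write $j^*=j(z)$. Since $\pi\le2/5$, every $\lambda_j$ lies in $[3/5,1]$, and $2\tau_z\le g_z/10$. Hence $s_{zj^*}\ge3g_z/5$. An index that is not relevant to $z$ has score below $g_z/2$. So $j^*$ is relevant, and it has the required lead over every irrelevant index.

Now let $j\ne j^*$ be relevant.

- If $j<j^*$, apply (4) at stage $j^*$. As $s_{zj^*}$ is maximal, this gives $s_{zj^*}\ge\max_{i<j^*}s_{zi}+2\tau_z\ge s_{zj}+2\tau_z$.
- If $j>j^*$, then $\max_{i<j}s_{zi}=s_{zj^*}\ge s_{zj}$. So (4) at stage $j$ gives $s_{zj}\le s_{zj^*}-2\tau_z$. ∎

**Proof of Theorem 1.** Part (b) is step 1 of the algorithm. For the other parts, work on the event of Lemma 5.

If the algorithm stops at step 1, then for $j\ne z$,
$$R_z(\hat h_j)-R_z(\hat h_z)\ge\hat\epsilon_z-\sqrt{L/(2n_z)}-\rho_z/2\ge0.$$
If it stops at step 2, every group receives $\hat h_0$. Otherwise each score $s_{zj}$ is within $\tau_z$ of $A_z(\lambda_j\hat h_j)$, and Lemma 6 gives
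$$A_z(f_z)=\max_jA_z(\lambda_j\hat h_j).\tag{6}$$
The classifiers on the right include $\hat h_0$ and every $f_{z'}$. This proves (a) in all three cases.

Under the assumptions of (c), inequality (5) gives $g_z\ge\gamma_z/2$. Hence $\pi\le16\Gamma\le2/5$, and the algorithm does not stop at step 2. If it stops at step 1, then $f_z=\hat h_z$. Otherwise (6) gives
$$A_z(f_z)\ge\lambda_zA_z(\hat h_z)\ge A_z(\hat h_z)-\pi.$$
In both cases $R_z(f_z)\le R_z(\hat h_z)+8\Gamma$. By (5), $R_z(\hat h_z)\le R_z^*+\rho_z$. ∎

## B. Lower Bounds

### B.1. Proof of Proposition 2

Let $\mathcal H=\{h_1,\dots,h_M,u,v\}$ be the coordinate functions on $\{\pm1\}^{M+2}$. All labels are $+1$, and each group has $n$ examples. The coordinates are independent, with the following error probabilities.

| | $h_i$ | $u$ | $v$ |
|---|---|---|---|
| Group 1 | $1/2$ | $1/2-1/n$ | $1$ |
| Group 2 | $1$ | $1/4$ | $0$ |

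Fix $M$ and let $n\to\infty$. With probability tending to one, $\hat h_0=u$ and $\hat h_2=v$. Also $\hat\epsilon_2\to1/4$ in probability. By the central limit theorem, $\sqrt n\,\hat\epsilon_1$ converges in distribution to
$$\tfrac12\Big(\max_{1\le i\le M}G_i-G_0\Big)_+,$$
where the $G_i$ are independent standard normals. As $M\to\infty$, the square of this limit divided by $\ln M$ tends to $1/2$ in probability.

Taking $M$ large and then $n$ large, the stated gap conditions and the event $\hat h_0=u$ hold together with probability at least $0.9$. On this event $\hat\epsilon_1>0$, so $\hat h_1$ is one of the $h_i$. Then $R_1(\hat h_1)=1/2>R_1(\hat h_0)$. ∎

### B.2. Proof of Theorem 3

Let $\mathcal H$ shatter $\{x_1,x_2\}$, and make these points equally likely in every group. Two groups are *anchors*, with deterministic labels $(+1,+1)$ and $(+1,-1)$. Every other group has
$$\mathbb E_z[y\mid x_1]=2\gamma_z,\qquad\mathbb E_z[y\mid x_2]=2\gamma_zt_z,\qquad t_z=\theta_z+\sigma_zw_z.$$
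The numbers $\theta_z$ and $w_z\ge0$ are fixed, with $|\theta_z|+w_z\le1$. The signs $\sigma_z\in\{\pm1\}$ are unknown. Every such instance has $A_z^*\ge\gamma_z$ for all $z$.

Given an assignment, define
$$\ell_z(t)=f_z(x_1)+tf_z(x_2),\qquad U(t)=\max_{z\in Z}\ell_z(t).$$
The function $U$ is convex. For a non-anchor $z$ we have $A_z(f_{z'})=\gamma_z\ell_{z'}(t_z)$, so its envy is
$$\max_{z'}\big[R_z(f_z)-R_z(f_{z'})\big]=\frac{\gamma_z}2(U-\ell_z)(t_z).\tag{7}$$

If $f$ is $\alpha$-accurate for the anchor with labels $(+1,\pm1)$, then $(1-f(x_1))+(1\mp f(x_2))\le4\alpha$. Both terms are nonnegative. Hence accuracy for both anchors gives $U(\pm T)\ge1+T-4\alpha$ for every $T\in[0,1]$. Since $U(0)\le1$,
$$U(T)+U(-T)-2U(0)\ge2T-8\alpha.\tag{8}$$
So accuracy forces $U$ to bend. The next lemma lets us turn a bend near an uncertain type $t_z$ into a violation. Put
$$W_z=\frac{\ln(1/\delta)}{32\gamma_z\sqrt{N_zL}}.$$

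**Lemma 7 (Uncertain Types).** *Let $\delta\le1/10$ and $\eta\ge0$, and let $w_z\le W_z$ for every non-anchor. Suppose that each assignment that is $\alpha$-accurate for both anchors admits a non-anchor $z$ and a sign $s$ with*
$$\frac{\gamma_z}2(U-\ell_z)(\theta_z+sw_z)>\eta.$$
*Then no procedure is $\alpha$-accurate and $\eta$-envy-free with probability at least $1-\delta$ for every $\sigma$.*

*Proof.* Suppose that such a procedure exists, and draw the signs independently and uniformly. Let $\Lambda_z$ be the log-likelihood ratio of group $z$'s data between $\sigma_z=+1$ and $\sigma_z=-1$.

The two possible label means $\mu_\pm$ at $x_2$ lie in $[-1/2,1/2]$ and differ by $4\gamma_zw_z$. Each example therefore contributes at most $\beta_z=8\gamma_zw_z$ to $\Lambda_z$ in absolute value. Under either sign, the absolute value of its mean contribution is a Kullback–Leibler divergence. Bounding this by the $\chi^2$ divergence gives at most $(\mu_+-\mu_-)^2/(3/4)\le\beta_z^2/2$.

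We have $\beta_z\sqrt{N_z}\le\ln(1/\delta)/(4\sqrt L)$ and $\ln(1/\delta)\le L$. By Hoeffding's inequality, except with probability $2ke^{-L}\le\delta$, all non-anchors satisfy
$$|\Lambda_z|\le\frac{N_z\beta_z^2}2+\beta_z\sqrt{2N_zL}\le\Big(\frac1{32}+\frac{\sqrt2}4\Big)\ln\frac1\delta\le\frac12\ln\frac1\delta.\tag{9}$$

Let $E$ be the event that (9) holds for all non-anchors and that the output is $\alpha$-accurate for both anchors. Then $\mathbb P(E)\ge1-2\delta$. The event $E$ is determined by the data and the procedure's random bits. Condition on these, within $E$. The output is then fixed, and the hypothesis supplies a pair $(z,s)$.

By independence across groups, the posterior odds of $\sigma_z=+1$ are $e^{\Lambda_z}$. So $\sigma_z=s$ has conditional probability at least $\sqrt\delta/(1+\sqrt\delta)$. By (7), envy exceeds $\eta$ with overall probability at least
$$(1-2\delta)\frac{\sqrt\delta}{1+\sqrt\delta}\ge0.6\sqrt\delta>\delta.$$
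This is a contradiction. ∎

**Proof of Theorem 3.** Take the two groups with the smallest $W_z$ as anchors. The sum $W$ of the remaining $W_z$ is at least $\frac13\sum_{z\in Z}W_z$.

Put $T=\frac12\min\{1,W\}$ and $w_z=2TW_z/W\le W_z$. Tile $[-T,T]$ with consecutive intervals of lengths $w_z$, one for each non-anchor, and let $\theta_z$ be their midpoints. Then $|\theta_z|+w_z\le T+w_z/2\le1$.

Suppose that $\alpha<T/4$, and take an assignment that is $\alpha$-accurate for both anchors. Assume that $U=\ell_z$ at both points $\theta_z\pm w_z$, for every non-anchor $z$. Since $U$ is convex and $U\ge\ell_z$, the two functions then agree between these points. The open intervals $(\theta_z-w_z,\theta_z+w_z)$ cover $[-T,T]$, so $U$ is affine on $[-T,T]$. This contradicts (8).

The hypothesis of Lemma 7 therefore holds with $\eta=0$, and the procedure cannot exist. Hence $\alpha\ge T/4$, which gives the stated bound.

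A deterministic classifier has risk $0$, $1/2$ or $1$ on an anchor. If $\alpha<1/2$, an accurate deterministic assignment thus satisfies (8) with $\alpha$ replaced by $0$. The proof of Lemma 7 uses its hypothesis only for assignments that the procedure can output. The same contradiction follows, for any sample sizes. ∎

## C. Proof of Theorem 4

We begin with the routine of Section 4.2.

**Lemma 8 (Second-Order Violations).** *Let $\alpha\le1/4$, and suppose that $6\rho_z\le\alpha\le A_z^*$ for all $z$. On the event of Lemma 5, the routine of Section 4.2 is $\alpha$-accurate, and for all $z$ and $q$,*
$$R_z(f_z)-R_z(F_q)\le\frac{370\,\tau_z^2\ln(k+1)}{A_z^*\,\alpha}.$$

*Proof.* For $r\in(1,2]$, the function $\frac12\|\cdot\|_r^2$ is differentiable and $(r-1)$-strongly convex with respect to $\|\cdot\|_r$ (Ball et al., 1994). Its gradient at $x$ has dual norm $\|x\|_r$. Our choice of $r$ gives $\|x\|_r\le\|x\|_1\le e\|x\|_r$. On the simplex we therefore have $0\le c\le\alpha$, $\|\nabla c\|_\infty\le1$, and
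$$c(q')\ge c(q)+\langle\nabla c(q),q'-q\rangle+\mu\|q'-q\|_1^2,\qquad\mu=\frac{\alpha}{4e^2\ln(k+1)}.\tag{10}$$

Fix $z$. Write $a=(a_{zj})_j$, $A=(A_z(\hat h_j))_j$ and $\tau=\tau_z$, so that $\|a-A\|_\infty\le\tau$. Let $\hat q$ be the chosen vector, and put $\hat v=\langle\hat q,a\rangle$ and $v=\langle\hat q,A\rangle$. Comparing $\hat q$ with $e_z$ and using (5),
$$\hat v\ge e^{-\alpha}a_{zz}\ge\tfrac38A_z^*,\qquad v\ge\hat v-\tau\ge\tfrac15A_z^*.$$
The same comparison gives
$$A_z(f_z)\ge A_z(F_{e_z})-2\tau\ge A_z^*-2\rho_z-\alpha-2\tau.$$
The excess risk is thus at most $\alpha/2+2\rho_z\le\alpha$.

For any $q$, put $s=\|q-\hat q\|_1$ and $G=\langle\nabla c(\hat q),q-\hat q\rangle$, so that $|G|\le s$. First-order optimality of $\hat q$ gives $\langle q-\hat q,a\rangle\le\hat vG$. Hence
$$\langle q-\hat q,A\rangle\le\hat vG+\tau s\le vG+2\tau s.$$
Using $1+x\le e^x$ and (10), and then maximizing over $s$,
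$$\langle q,A\rangle\le v\exp\Big(c(q)-c(\hat q)-\mu s^2+\frac{2\tau s}v\Big)\le v\,e^{c(q)-c(\hat q)+\xi},\qquad\xi=\frac{\tau^2}{\mu v^2}.$$
That is, $A_z(F_q)\le e^\xi A_z(f_z)$.

Since $A_z(f_z)>0$, there is nothing to prove if $A_z(F_q)\le0$. Otherwise,
$$A_z(F_q)-A_z(f_z)\le(1-e^{-\xi})A_z(F_q)\le\xi A_z^*\le\frac{25\tau^2}{\mu A_z^*}.$$
Halve this to pass from edges to risks, and use $50e^2<370$. ∎

**Upper bounds.** Take $n_z=m_z=N/2$. A sufficiently large constant multiple of $(d+L)/\alpha^2$ examples gives $\rho_z\le\alpha/6\le\gamma/6$. Also $\tau_z\le2\sqrt{L/N}$.

If in addition $N\ge1024k^2L/(\gamma\alpha)^2$, then $\Gamma\le\alpha/16$. Theorem 1 then gives exact guarantees and $\alpha$-accuracy.

If instead $N\ge1480L\ln(k+1)/(\gamma\alpha\eta)$, the bound in Lemma 8 is at most $\eta$. The menu contains every $f_{z'}$ and $F_{e_0}=\hat h_0$, so the output is $\eta$-envy-free and $\eta$-rational.

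In both cases the term $L/\alpha^2$ is absorbed, and $L=\Theta(\ln(1/\delta))$.

**Lower bound from preferences.** Let $0\le\eta\le\gamma\alpha$, reading $\gamma\alpha/0$ as $\infty$. Put
$$J=\Big\lfloor\min\Big\{\frac{k-1}2,\sqrt{\frac{\gamma\alpha}\eta}\Big\}\Big\rfloor\ge1,\qquad T=8\alpha,\qquad w=T/J.$$
Use the family of Appendix B.2 with all $\gamma_z=\gamma$. Give $2J-1$ non-anchors the width $w$ and the centers $iw$, for integers $|i|<J$. Any remaining non-anchors have $\theta_z=w_z=0$.

Take an assignment that is $\alpha$-accurate for both anchors, and let
$$D_i=U((i+1)w)+U((i-1)w)-2U(iw).$$
Telescoping and (8) give
$$\sum_{|i|<J}(J-|i|)D_i=U(T)+U(-T)-2U(0)\ge8\alpha.$$
The weights sum to $J^2$, so some $D_i\ge8\alpha/J^2$. Let $z$ be the group of width $w$ centered at $iw$. Since $\ell_z$ is affine and $\ell_z\le U$,
$$(U-\ell_z)(\theta_z+w)+(U-\ell_z)(\theta_z-w)\ge D_i.$$
For one of the two signs, the envy (7) is therefore at least $2\gamma\alpha/J^2>\eta$.

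By Lemma 7, a successful procedure needs $w>W_z$. Equivalently,
$$N>\frac{J^2\ln^2(1/\delta)}{256^2\gamma^2\alpha^2L}\gtrsim\min\left\{\frac{k^2}{\gamma^2\alpha^2},\frac1{\gamma\alpha\eta}\right\}\ln\frac1\delta.$$

**Lower bound from accuracy.** This is Assouad's standard argument, with one extra point to secure the edge. Let $\mathcal H$ shatter $x_0,\dots,x_{d-1}$. All groups but the first are concentrated on $(x_0,+1)$. The first group puts mass $1/2$ there and spreads the rest evenly over $x_1,\dots,x_{d-1}$. Its label means are $\mathbb E[y\mid x_i]=b\sigma_i$, where $b=16\alpha\le1/2$ and the $\sigma_i$ are independent uniform signs. Every group has best edge at least $1/2$.

The excess risk of $f_1$ is at least
$$Y=\frac b{4(d-1)}\sum_{i=1}^{d-1}\big(1-\sigma_if_1(x_i)\big),\qquad0\le Y\le b/2.$$
Suppose that $N\le(d-1)/(16b^2)$. Two sample distributions that differ in one sign have Kullback–Leibler divergence at most
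$$\frac N{2(d-1)}\cdot\frac{4b^2}{1-b^2}\le\frac16.$$
By Pinsker's inequality, their total variation distance is below $1/2$. Hence $\mathbb E[\sigma_if_1(x_i)]\le1/2$ for each $i$, and $\mathbb EY\ge b/8=2\alpha$.

On the other hand, $\alpha$-accuracy with probability $1-\delta$ gives $\mathbb EY\le\alpha+\delta b/2\le1.8\alpha$. This contradiction shows that $N>(d-1)/(4096\alpha^2)$.

The larger of the two lower bounds is at least half their sum, which completes the proof. ∎
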